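# How Large a Neural Network Must Be for Learning to Behave Like Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters are needed for learning to be well posed near a typical training set. Draw $T$ Gaussian inputs in $\mathbb R^K$, label them by any binary rule, and allow each input to move by a fraction $\varepsilon$ of its typical length before training. We prove that, for every architecture and every algorithm whose weights depend continuously on the inputs, each sample fitted beyond the majority vote costs $(2+o(1))\varepsilon^2K$ parameters. The constant is exact. For balanced labels, fitting all such perturbations therefore takes $(1+o(1))\varepsilon^2KT$ parameters. The lower bound assumes nothing about the size of the weights or the smoothness of the learned function. Below the threshold, a small perturbation makes the Jacobian of any given smooth network singular, and another keeps gradient flow away from zero loss forever. Gradient descent on a Fourier network succeeds with twice the threshold number of parameters.

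## 1 Introduction

Large neural networks trained by gradient descent fit almost any labels they are given. Jiang (2019) proposed to explain this through the convexity of the loss in a *canonical space* of Fourier coefficients. Gradients in that space and in weight space are linked by a *disparity matrix*, which depends on the weights alone. The proposal is that, once the number of weights $M$ exceeds the number of samples $T$ sufficiently, this data-independent matrix has full rank and learning behaves like convex optimization.

Later work leaves open how large $M$ must be for such an explanation to hold. Suboptimal local minima can exist at every width (Ding et al., 2019). Nearly $T$ parameters suffice for a nonsingular tangent kernel, but only with weights drawn independently of the data (Montanari and Zhong, 2022; Bombari et al., 2022). A fixed linear space of continuous functions that interpolates *all* sets of $T$ points in $\mathbb R^K$ needs dimension of order $KT$ (Boltyanskii et al., 1960). That obstruction concerns linear models and specially arranged points, and says nothing about typical data.

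In this paper, we take from convex optimization the property of being well posed: the algorithm succeeds, its output is continuous in the data, and both facts survive small changes of the data. We find the exact price of this property. Let $n$ be the number of errors made by the majority vote, and let each Gaussian input move by at most $\varepsilon\sqrt K$. If $\varepsilon^2K\gg\log T$ and $\varepsilon$ stays below $1/\sqrt2$, the fewest training errors that a continuous learner can guarantee is, up to rounding,

$$\max\Big\{0,\; n-(1+o(1))\frac{M}{2\varepsilon^2K}\Big\}. \tag{1}$$

The optimum is attained by storing $(2+o(1))\varepsilon^2K$ coordinates of as many samples as there is room for. No architecture or continuous algorithm improves on this rote memory to leading order.

The closest result in form is the law of robustness of Bubeck and Sellke (2021), in which the ratio $KT/M$ also appears. It bounds the Lipschitz constant of an interpolating function, up to logarithms and for polynomially bounded weights. Shmalo (2026) removes the weight bound for two-layer piecewise-linear networks. Our learner sees the perturbed data and may return an arbitrarily irregular function, so those results do not apply to it. In the literature on data poisoning, Mahloujifar et al. (2019) amplify failures that already have non-negligible probability, and Lu et al. (2023) cancel gradients by adding samples. Here no sample is added, no label changes, and failure may have arbitrarily small probability on unperturbed data.

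Our proof combines several classical ideas. Exchanging two inputs to obstruct interpolation goes back to Mairhuber (1956), and DeVore et al. (1989) applied the Borsuk–Ulam theorem to continuous parameter selection. Finding a whole random sphere near a set of large measure is the idea of Milman (1971). Gromov's (2003) waist inequality also joins topology with concentration, but controls only the sum of the squared displacements. We control every sample separately by comparing hitting probabilities one factor at a time, in the spirit of Peres (1996).

## 2 Problem Formulation

A training set consists of inputs $X=(\mathbf x_1,\dots,\mathbf x_T)\in(\mathbb R^K)^T$ and labels $\mathbf y\in\{\pm1\}^T$, with $T\ge2$. For a model $f_{\mathbf w}$ and a loss $l\ge0$, the objective is

$$Q(\mathbf w\mid X)=\sum_{t=1}^T l\big(y_t,f_{\mathbf w}(\mathbf x_t)\big).$$

The loss enters our bounds only through

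$$\kappa=\inf_{z\in\mathbb R}\,\big[l(1,z)+l(-1,z)\big].$$

For the classification error $\mathbf 1[yz\le0]$, the squared error $(y-z)^2$ and the logistic loss, $\kappa$ equals $1$, $2$ and $2\log2$ respectively.

### 2.1 Learners in the Literal Space

A *learner with $M$ parameters* consists of an arbitrary family of functions $f_{\mathbf w}:\mathbb R^K\to\mathbb R$, indexed by $\mathbf w\in\mathbb R^M$, and an arbitrary map $A(X,\mathbf y)\in\mathbb R^M$. Weights that do not depend on the data are not counted. The learner is *continuous* if $A(\cdot,\mathbf y)$ is continuous for every $\mathbf y$. It may depend on the order of the samples. Its initial weights and any random seed are part of its definition.

For a differentiable model, we use the $M\times T$ matrix

$$\mathbf J(\mathbf w,X)=\big[\nabla_{\mathbf w}f_{\mathbf w}(\mathbf x_1),\dots,\nabla_{\mathbf w}f_{\mathbf w}(\mathbf x_T)\big].$$

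When Jiang's Fourier truncation is exact, $\mathbf J$ is the disparity matrix multiplied by the matrix of Fourier basis functions at the inputs. We call $\mathbf J$ the *sampled disparity matrix*.

### 2.2 Data Distribution

The samples are independent and identically distributed. Each has a cluster index $j_t$ from a countable set and an independent latent vector $\mathbf g_t\sim\mathcal N(0,I_d)$. Its input is

$$\mathbf x_t=\Psi_{j_t}(\mathbf g_t),$$

where each $\Psi_j:\mathbb R^d\to\mathbb R^K$ is 1-Lipschitz. The label may depend on $(j_t,\mathbf g_t)$ in any way, with or without noise.

This covers standard Gaussian inputs and the uniform distribution on $[0,1]^K$. After rescaling, it covers finite Gaussian mixtures and Lipschitz generative models.

Let $n$ be the sum, over all clusters, of the number of samples carrying the cluster's less frequent label. For one cluster with balanced labels, $n\approx T/2$, and $\kappa n$ is essentially the loss of the best constant predictor.

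### 2.3 Sampled vs. Perturbed Training Sets

We call $X'$ a *$\lambda$-perturbation* of $X$ if $|\mathbf x'_t-\mathbf x_t|\le\lambda$ for **every** $t$, where $|\cdot|$ is the Euclidean norm. The labels are unchanged.

Fix $\delta\in(0,1)$, put $\Lambda=\log(2T/\delta)$, and assume $\lambda\ge4\sqrt\Lambda+1$. Define

$$k=\big\lfloor2(\lambda-4\sqrt\Lambda)^2\big\rfloor-1,\qquad s=\big\lceil2(\lambda+2\sqrt\Lambda)^2\big\rceil+1. \tag{2}$$

Then $k\ge1$, and both numbers are $(2+o(1))\lambda^2$ when $\lambda^2/\Lambda\to\infty$. We will show that the cost of one sample lies between $k$ and $s$ parameters.

We use three standard facts.

* **Borsuk–Ulam theorem** (Matoušek, 2003). A continuous map into $\mathbb R^M$ from a centered sphere in $\mathbb R^m$, $m>M$, takes the same value at some pair of antipodal points. In particular, it has a zero if it is odd.
* **Gaussian concentration** (Boucheron et al., 2013). A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It exceeds its mean by $a\ge0$ or more with probability at most $e^{-a^2/2}$.
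* **Gaussian interpolation** (Vershynin, 2018, §7.2). Let $Z_0,Z_1$ be independent centered Gaussian vectors with covariances $C^0,C^1$, and let $Z_\tau=\sqrt{1-\tau}\,Z_0+\sqrt\tau\,Z_1$. For smooth $\Phi$ with bounded first and second derivatives,
$$\tfrac{d}{d\tau}\mathbb E\,\Phi(Z_\tau)=\tfrac12\sum_{a,b}(C^1_{ab}-C^0_{ab})\,\mathbb E\,\partial_a\partial_b\Phi(Z_\tau).$$

## 3 Main Results

### 3.1 Learning with Enough Parameters

We begin with the easier direction. Let $\Pi$ keep the first $s$ coordinates of a vector. Part (b) below uses random Fourier features (Rahimi and Recht, 2007) and a dimension count of the kind found in Sontag (2002).

**Theorem 1.** *Suppose there is one cluster, $\mathbf x_t\sim\mathcal N(0,I_K)$ and $s\le K$. With probability at least $1-\delta$, the following learners achieve the stated result on all $\lambda$-perturbations simultaneously.*

*(a) For every $M\ge1$, a continuous learner with $M$ parameters makes at most $\max\{0,\,n-\lfloor(M-1)/s\rfloor\}$ classification errors.*

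*(b) Let $M=(s+1)T$ and*
$$f_{\mathbf w}(\mathbf x)=\sum_{m=1}^M w_m\cos(\boldsymbol\xi_m\cdot\Pi\mathbf x+b_m),$$
*where $\boldsymbol\xi_m\sim\mathcal N(0,I_s)$ and $b_m\sim\mathrm{Unif}[0,2\pi]$ are drawn once, independently. Then $\mathbf J$ has rank $T$. Gradient descent on the squared error, with step size $1/(2MT)$, converges linearly to zero loss from any initial $\mathbf w$.*

**Proof:** For $t\ne t'$, the variable $|\Pi(\mathbf x_t-\mathbf x_{t'})|/\sqrt2$ is the length of a standard Gaussian vector in $\mathbb R^s$. Its second moment is $s$ and its variance is at most 1, so its mean is at least $\sqrt{s-1}$. It falls below $\sqrt{s-1}-2\sqrt\Lambda$ with probability at most $e^{-2\Lambda}$.

By a union bound and (2), with probability at least $1-\delta$ all projected distances are at least $2\lambda+(4-2\sqrt2)\sqrt\Lambda>2\lambda+1$. They then exceed 1 in every $\lambda$-perturbation.

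For (a), let $n'=\min\{n,\lfloor(M-1)/s\rfloor\}$. One parameter records $n'$ and the majority label, both of which depend only on $\mathbf y$. The next $n's$ parameters store the projections of the first $n'$ minority inputs. The model predicts the minority label exactly when $\Pi\mathbf x$ is within $1/2$ of a stored point. This learner is continuous and makes $n-n'$ errors.

For (b), let $\mathcal Z$ be the set of tuples $(\mathbf z_1,\dots,\mathbf z_T,\mathbf r)$ with distinct $\mathbf z_t\in\mathbb R^s$ and a unit vector $\mathbf r\in\mathbb R^T$. It is an analytic manifold of dimension $M-1$. We show that, almost surely, the functions

$$\psi_m=\sum_t r_t\cos(\boldsymbol\xi_m\cdot\mathbf z_t+b_m),\qquad m=1,\dots,M,$$

have no common zero on $\mathcal Z$. At any fixed point of $\mathcal Z$, $\psi_m$ is a nonzero analytic function of $(\boldsymbol\xi_m,b_m)$, because distinct exponentials are linearly independent. Hence $\psi_m$ is almost surely nonzero at that point.

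Suppose the common zeros of $\psi_1,\dots,\psi_{m-1}$ are covered by countably many connected analytic submanifolds of dimension at most $M-m$. Choose a point on each. Almost surely $\psi_m$ is nonzero at all the chosen points, so it vanishes identically on none of the submanifolds. Its zeros on each are covered by countably many analytic hypersurfaces, namely the sets $\{\partial^\alpha\psi_m=0,\ \nabla\partial^\alpha\psi_m\ne0\}$ in local charts. Thus the dimension drops at every step, and nothing remains after $M$ steps.

It follows that $\mathbf J$ has rank $T$ whenever the projected inputs are distinct. Each gradient step multiplies the residual by $I-\mathbf J^\top\mathbf J/(MT)$, whose eigenvalues lie in $[0,1)$. ∎

### 3.2 Learning with Too Few Parameters

Within each cluster, match as many positive samples as possible with negative ones, by a rule that depends only on the cluster indices and labels. This gives $n$ pairs. We list the positive sample of each pair first.

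For $\mathbf u\in\mathbb R^d$ and $V\in\mathbb R^{d\times(k+1)}$, define the *pair sphere*

$$S(\mathbf u,V)=\Big\{\Big(\frac{\mathbf u+V\omega}{\sqrt2},\ \frac{\mathbf u-V\omega}{\sqrt2}\Big):\ \omega\in\mathbb R^{k+1},\ |\omega|=1\Big\}. \tag{3}$$

Replacing $\omega$ by $-\omega$ exchanges the two points.

A *test family* is the set of input tuples obtained by fixing the latent vectors of the unpaired samples and letting the $n$ latent pairs range over a product $S_1\times\dots\times S_n$ of pair spheres. We will show that every test family contains a failure of the learner, and then transfer this failure to the neighborhood of a random training set.

**Lemma 1.** *Let $S_1,\dots,S_n$ be pair spheres and let $0\le q<n$ be an integer. There are a centered sphere $\mathbb S\subset\mathbb R^{k(q+1)}$, continuous maps $p_i:\mathbb S\to S_i$ and continuous even functions $\alpha_i:\mathbb S\to[0,1]$ such that, for every $P\in\mathbb S$:*

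*(i) if $\alpha_i(P)>0$, then $p_i(-P)$ is $p_i(P)$ with its two points exchanged;*

*(ii) $\alpha_i(P)=1$ for at least $n-q$ indices $i$.*

**Proof:** As in a Reed–Solomon code, identify $\mathbb R^{k(q+1)}$ with the polynomials $P:\mathbb R\to\mathbb R^k$ of degree at most $q$. A nonzero $P$ vanishes at no more than $q$ of the points $1,\dots,n$. The $(n-q)$-th largest of the numbers $|P(i)|$ is therefore positive on the unit sphere. It is also continuous and homogeneous in $P$, so it is at least 2 on a sufficiently large sphere $\mathbb S$.

Define a continuous map from $\mathbb R^k$ to the unit sphere of $\mathbb R^{k+1}$ by

$$\omega(\mathbf z)=\begin{cases}\big(\mathbf z,\sqrt{1-|\mathbf z|^2}\big), & |\mathbf z|\le1,\\[2pt] \big(\mathbf z/|\mathbf z|,\,0\big), & |\mathbf z|\ge1.\end{cases}$$

Let $p_i(P)$ be the point of $S_i$ with parameter $\omega(P(i))$, and put

$$\alpha_i(P)=\min\{1,\max\{0,|P(i)|-1\}\}.$$

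Property (i) holds because $\omega(-\mathbf z)=-\omega(\mathbf z)$ for $|\mathbf z|\ge1$. Property (ii) follows from the choice of $\mathbb S$. ∎

The next inequality supplies the exact constant. For norms it is the Chevet–Gordon inequality (Gordon, 1985). The argument of Schechtman (2006) gives it for Lipschitz functions up to a constant factor. We need that factor to be 1, so we include a proof by Slepian's method.

**Lemma 2.** *Let $F:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz. If $\mathbf g\in\mathbb R^d$ and $V\in\mathbb R^{d\times(k+1)}$ have independent standard Gaussian entries, then*

$$\mathbb E\max_{|\omega|=1}F(V\omega)\le\mathbb E F(\mathbf g)+L\sqrt{k+1}.$$

**Proof:** By scaling and mollification, we may assume that $F$ is smooth with bounded Hessian and $|\nabla F|\le1$. By monotone convergence, it suffices to let $\omega$ range over a finite set of unit vectors.

Let $\mathbf h\sim\mathcal N(0,I_{k+1})$ be independent of $\mathbf g$ and $V$. For $\tau\in[0,1]$ and $\beta>0$, put

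$$U_\omega=\sqrt\tau\,V\omega+\sqrt{1-\tau}\,\mathbf g,\qquad W_\omega=\sqrt{1-\tau}\,\mathbf h\cdot\omega,\qquad \Phi=\frac1\beta\log\sum_\omega e^{\beta(F(U_\omega)+W_\omega)}.$$

Let $\pi_\omega$ be the terms of this sum, normalized to add up to 1. We apply Gaussian interpolation.

The covariance of $U_\omega$ and $U_{\omega'}$ has $\tau$-derivative $(\omega\cdot\omega'-1)I_d$. This vanishes when $\omega=\omega'$, so the Hessian of $F$ does not appear. For $\omega\ne\omega'$, the mixed derivative of $\Phi$ is $-\beta\pi_\omega\pi_{\omega'}\nabla F(U_\omega)\nabla F(U_{\omega'})^\top$.

The covariance of $W_\omega$ and $W_{\omega'}$ has derivative $-\omega\cdot\omega'$. The corresponding second derivative of $\Phi$ is $\beta(\pi_\omega\mathbf 1[\omega=\omega']-\pi_\omega\pi_{\omega'})$. Adding the two contributions gives

$$\frac{d}{d\tau}\mathbb E\,\Phi=\frac\beta2\,\mathbb E\sum_{\omega,\omega'}\pi_\omega\pi_{\omega'}\,(1-\omega\cdot\omega')\big(\nabla F(U_\omega)\cdot\nabla F(U_{\omega'})-1\big)\le0.$$

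Compare $\tau=1$ with $\tau=0$ and let $\beta\to\infty$. This yields $\mathbb E\max_\omega F(V\omega)\le\mathbb EF(\mathbf g)+\mathbb E|\mathbf h|$, and $\mathbb E|\mathbf h|\le\sqrt{k+1}$. ∎

We can now pass from test families to typical data. The set in the following lemma need not have positive measure.

**Lemma 3.** *For each choice of cluster indices and labels, let $\mathcal B\subset(\mathbb R^K)^T$ be a set that meets every test family. With probability at least $1-\delta$, some $\lambda$-perturbation of $X$ lies in $\mathcal B$.*

**Proof:** Put $\eta=e^{-\Lambda}=\delta/(2T)$. Call a sample *rare* if its label has probability less than $\eta$ given its cluster. Each cluster has at most one such label. Hence, except with probability $T\eta=\delta/2$, no sample is rare.

Condition on cluster indices and labels with no rare sample, and on the latent vectors of the unpaired samples. The $n$ latent pairs remain independent. By Bayes' rule, each has density at most $\eta^{-2}$ with respect to the standard Gaussian measure $\gamma$ on $\mathbb R^{2d}$.

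Give pairs the norm $\|(\mathbf a,\mathbf b)\|=\max\{|\mathbf a|,|\mathbf b|\}$. Let $B_i$ be the closed ball around the $i$-th latent pair with radius

$$\lambda_0=\sqrt{(k+1)/2}+\sqrt{2\Lambda}+\sqrt{6\Lambda}.$$

Since $\sqrt2+\sqrt6<4$, eq. (2) gives $\lambda_0<\lambda$. Let $S_i=S(\mathbf u_i,V_i)$, where all entries of $\mathbf u_i$ and $V_i$ are fresh independent standard Gaussians.

*One pair.* We claim that every closed set $E\subset\mathbb R^{2d}$ satisfies

$$\Pr(S_i\cap E\ne\emptyset)\le\Pr(B_i\cap E\ne\emptyset)+\eta. \tag{4}$$

We may assume $E\neq\emptyset$. Let $F$ be the distance to $E$ in the norm $\|\cdot\|$, and let $Z=\min_{S_i}F$. Both $F$ and the map $(\mathbf u_i,V_i)\mapsto Z$ are 1-Lipschitz for the Euclidean norm.

For independent standard Gaussian $\mathbf u,\mathbf v$, the pair $\big((\mathbf u+\mathbf v)/\sqrt2,(\mathbf u-\mathbf v)/\sqrt2\big)$ has law $\gamma$. With $\mathbf u$ fixed, the value of $F$ at this pair is a $1/\sqrt2$-Lipschitz function of $\mathbf v$. Applying Lemma 2 to its negative and averaging over $\mathbf u$ gives

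$$\mathbb E_\gamma F\le\mathbb EZ+\sqrt{(k+1)/2}.$$

If $\mathbb EZ\ge\sqrt{2\Lambda}$, concentration gives $\Pr(Z=0)\le\eta$, and (4) holds. Otherwise $\mathbb E_\gamma F\le\lambda_0-\sqrt{6\Lambda}$, so $\gamma(F>\lambda_0)\le\eta^3$. By the density bound, $B_i$ then misses $E$ with probability at most $\eta$, and (4) holds again.

*All pairs.* Let $\mathcal C$ be the closure of the set of $n$-tuples of latent pairs whose input tuple lies in $\mathcal B$. Define

$$\rho_i=\Pr\big(B_1\times\dots\times B_i\times S_{i+1}\times\dots\times S_n\ \text{ meets }\ \mathcal C\big).$$

These events are closed conditions on the underlying random vectors, so they are measurable. By hypothesis, $\rho_0=1$.

To compare $\rho_{i-1}$ with $\rho_i$, condition on the $n-1$ factors that the two products share. Let $E$ be the set of values of the $i$-th pair that can be completed to a point of $\mathcal C$ using these factors. The factors are compact, so $E$ is closed. They are also independent of $S_i$ and $B_i$. Thus (4) gives $\rho_i\ge\rho_{i-1}-\eta$, and so $\rho_n\ge1-n\eta\ge1-\delta/4$.

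If $B_1\times\dots\times B_n$ meets $\mathcal C$, then, since $\lambda_0<\lambda$, we can reach $\mathcal B$ by moving each latent vector by less than $\lambda$. The maps $\Psi_j$ are 1-Lipschitz, so each input also moves by less than $\lambda$. The total failure probability is at most $\delta/2+\delta/4$. ∎

Our main theorem follows. It places no condition on the learner.

**Theorem 2.** *Consider any learner with $M$ parameters and any data distribution from Section 2.2. With probability at least $1-\delta$, there is a $\lambda$-perturbation $X'$ such that either $A(\cdot,\mathbf y)$ is discontinuous at $X'$, or*

$$Q\big(A(X',\mathbf y)\mid X'\big)\ \ge\ \kappa\,\big(n-\lfloor M/k\rfloor\big). \tag{5}$$

**Proof:** Let $\mathcal B$ be the set of input tuples for which one of the two alternatives holds. By Lemma 3, it suffices to show that $\mathcal B$ meets every test family.

Put $q=\lfloor M/k\rfloor$. If $q\ge n$, then (5) always holds. We may therefore assume that $q<n$ and that $A(\cdot,\mathbf y)$ is continuous at every point of the family.

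Lemma 1 gives a continuous map $P\mapsto X(P)$ from $\mathbb S$ into the family. Since $k(q+1)>M$, the Borsuk–Ulam theorem gives $P$ with

$$A(X(P),\mathbf y)=A(X(-P),\mathbf y)=:\mathbf w.$$

At least $n-q$ latent pairs are exchanged between these two training sets. Both samples of a pair lie in the same cluster, so their inputs are exchanged as well. Each of these $2(n-q)$ inputs carries the label $+1$ in one training set and $-1$ in the other, while the prediction $f_{\mathbf w}$ is the same. Hence

$$Q(\mathbf w\mid X(P))+Q(\mathbf w\mid X(-P))\ge2\kappa(n-q),$$

and one of the two training sets satisfies (5). ∎

**Corollary 1.** *Let there be one cluster, with $\mathbf x_t\sim\mathcal N(0,I_K)$, and let $\lambda=\varepsilon\sqrt K$. Suppose that $T\to\infty$, that $\varepsilon^2K/\log T\to\infty$, and that $\varepsilon\le\varepsilon_0$ for a constant $\varepsilon_0<1/\sqrt2$.*

*(a) The fewest errors that a continuous learner can guarantee over all $\lambda$-perturbations, with high probability, is given by (1) up to an additive constant.*

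*(b) Suppose $\Pr(y=1)=1/2$. Let $M^*$ be the least number of parameters with which a continuous learner, with probability at least $1/2$, classifies every $\lambda$-perturbation correctly. Then*

$$M^*=(1+o(1))\,\varepsilon^2KT.$$

**Proof:** Take $\delta=1/T$. Then $k$ and $s$ both equal $(2+o(1))\varepsilon^2K$, and eventually $s\le K$. Part (a) follows from Theorem 1(a) and Theorem 2 with $\kappa=1$.

For (b), we always have $n\le T/2$, so $s\lfloor T/2\rfloor+1$ parameters suffice. Also $n/T\to1/2$ in probability. If $M\le(1-c)kT/2$ for a constant $c>0$, Theorem 2 therefore forces an error with probability tending to 1. ∎

The restriction on $\varepsilon$ is natural. Two typical inputs are about $\sqrt{2K}$ apart, so for $\varepsilon>1/\sqrt2$ they can be made to coincide.

We now apply Theorem 2 to the algorithm studied by Jiang (2019).

> **Algorithm 1: stochastic gradient descent.** Fix $\mathbf w^{(0)}$, step sizes $h_i$ and minibatches $I_i\subset\{1,\dots,T\}$. For $i=0,\dots,N-1$, set
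> $$\mathbf w^{(i+1)}=\mathbf w^{(i)}-h_i\sum_{t\in I_i}\nabla_{\mathbf w}\,l\big(y_t,f_{\mathbf w^{(i)}}(\mathbf x_t)\big).$$

**Corollary 2.** *Let $(\mathbf w,\mathbf x)\mapsto f_{\mathbf w}(\mathbf x)$ and $l(\pm1,\cdot)$ be $C^2$, and fix any initial weights. Each of the following holds with probability at least $1-\delta$.*

*(a) On some $\lambda$-perturbation, Algorithm 1 ends with loss at least $\kappa(n-\lfloor M/k\rfloor)$.*

*(b) On some $\lambda$-perturbation, gradient flow has loss at least $\kappa(n-\lfloor M/k\rfloor)$ at all times.*

**Proof:** Algorithm 1 is a finite composition of continuous maps, so (a) follows from Theorem 2.

Gradient flow exists for all times because $\int|\dot{\mathbf w}|^2\le Q(\mathbf w(0)\mid X)$. Its value at time $N$ is continuous in $X$. Let $\mathcal K_N$ be the set of $\lambda$-perturbations whose loss at time $N$ is at least the stated bound. These sets are compact, and they decrease with $N$ because the loss does. By Theorem 2, each is nonempty with probability at least $1-\delta$. Since these events also decrease, all the sets are nonempty with probability at least $1-\delta$. Their intersection is then nonempty. ∎

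In particular, for one cluster with balanced labels and $M=o(\lambda^2T)$, gradient flow on the perturbed data never does appreciably better than a constant predictor, provided $\lambda^2\gg\Lambda$. This holds even when $M$ is much larger than $T$.

### 3.3 When must the disparity matrix degenerate?

Jiang (2019) traces a loss of rank to dead, duplicated or coordinated neurons. For the sampled matrix, a loss of rank occurs close to the data whatever the weights are. Moreover, the lost direction can be chosen to follow the labels.

**Theorem 3.** *Fix $\mathbf w\in\mathbb R^M$ such that $\varphi(\mathbf x)=\nabla_{\mathbf w}f_{\mathbf w}(\mathbf x)$ is continuous in $\mathbf x$. With probability at least $1-\delta$, there are a $\lambda$-perturbation $X'$ and numbers $a_t\in[0,1]$, at least $2(n-\lfloor M/k\rfloor)$ of which equal 1, such that*

$$\sum_{t=1}^T a_t\,y_t\,\varphi(\mathbf x'_t)=0.$$

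*In particular, $\mathbf J(\mathbf w,X')$ has rank less than $T$ if $M<kn$.*

**Proof:** Put $q=\lfloor M/k\rfloor$. If $q\ge n$, take all $a_t=0$. Otherwise, apply Lemma 1 to any test family, and write $\mathbf x_i^+(P),\mathbf x_i^-(P)$ for the inputs of the $i$-th pair. The map

$$P\mapsto\sum_{i=1}^n\alpha_i(P)\,\big[\varphi(\mathbf x_i^+(P))-\varphi(\mathbf x_i^-(P))\big]\in\mathbb R^M$$

is continuous, and it is odd by Lemma 1(i). It therefore has a zero $P$. Give both samples of pair $i$ the weight $\alpha_i(P)$, and give unpaired samples the weight 0. Thus every test family contains a training set of the required kind, and Lemma 3 applies. ∎

For balanced Gaussian data, the least size at which one network has full rank on all perturbations therefore lies between $(1-o(1))\varepsilon^2KT$ and $(2+o(1))\varepsilon^2KT$. We next examine three possible ways around the lower bounds.

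#### 3.3.1 ReLU neurons

Backpropagation through ReLU neurons is discontinuous. Corollary 2(a) still holds for some admissible run, in which the derivative of a ReLU at zero may take any value in $[0,1]$ at each occurrence.

To see this, replace $\mathbf 1[z>0]$ in the backward pass by $\min\{1,\max\{0,mz\}\}$. For each integer $m$ this gives a continuous learner. By Theorem 2 and Fatou's lemma, with probability at least $1-\delta$ there are perturbations $X'_m$ satisfying (5) for infinitely many $m$.

Pass to a subsequence along which $X'_m$ and the finitely many substituted derivatives converge. The iterates and the final loss are continuous functions of these quantities, so they converge too. Each limiting derivative is 1 at a positive argument and 0 at a negative one. The limit is therefore an admissible run satisfying (5).

#### 3.3.2 Restarts and sparse updates

Suppose we run $R$ continuous learners with $M$ parameters each and keep the best, and that their final losses are continuous in $X$. In the proof of Theorem 2, apply the Borsuk–Ulam theorem to all $R$ weight vectors together with all $R$ losses. Each run then has equal losses on $X(P)$ and $X(-P)$, so all runs fail on the same training set. Thus (5) holds for every run, with $M$ replaced by $R(M+1)$.

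Suppose instead that a continuous learner changes at most $m$ weights of an arbitrarily large fixed network. A Vandermonde matrix with $2m$ rows is injective on $m$-sparse vectors, so the update can be recoded continuously by $2m$ parameters. Theorem 2 then applies with $M=2m$.

#### 3.3.3 The role of the initial conditions

Our perturbation depends on the learner, including its initial weights and seed. This is the setting in which a data-independent guarantee must hold. It also describes deterministic fine-tuning of a published model.

This dependence cannot be removed. If the Fourier features of Theorem 1(b) are drawn *after* the perturbation is fixed, the same induction runs over the unit vectors $\mathbf r$ alone, and $M=T$ suffices almost surely. Our results therefore do not contradict convergence theorems for a fixed training set and fresh random weights. They show that this fresh randomness saves a factor of order $\varepsilon^2K$ in the number of parameters.

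## 4 Final Remarks

We have found the exact size at which learning becomes well posed around typical high-dimensional Gaussian data: $2\varepsilon^2K$ parameters for each sample fitted beyond the majority vote. Below this size, no condition on the network and its initial weights can ensure that a continuous algorithm succeeds throughout the neighborhood of the data.

The proof uses nothing about how the $M$ numbers are computed. It therefore also applies to a recurrent model that reads labelled examples into a continuous $M$-dimensional state and must recall their labels, even with unlimited numerical precision.

Two questions remain open. Our gradient descent construction uses twice the optimal number of parameters, and we do not know whether this factor is necessary for a full-rank disparity matrix. We have also not bounded its convergence rate in terms of $K$ and $T$.
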